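\documentclass[10pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{Prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{Theo}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\wh}{\widehat}
\newcommand{\eop}{\hfill$\blacksquare$\medskip}

\title{\bf A short proof of strongly consistent model selection\\ for causal time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}: Kengne (2020) proved that the penalized Gaussian quasi likelihood
eventually selects the true affine causal model, almost surely, when the penalty grows faster than
$\log\log n$ and slower than $n$. We give a short, self-contained proof under the same assumptions.
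It rests on one quadratic lower bound for the contrast, valid on the whole parameter space, which
rules out underfitting and overfitting together. The bound comes from applying the ergodic theorem
to the normalized Taylor remainder. No asymptotic theory of the quasi maximum likelihood estimator is
needed, not even its consistency.

\section{Introduction}

Let $(\xi_t)_{t\in\Z}$ be iid with $\E\xi_0=0$ and $\E\xi_0^2=1$. For each $\theta$ in a compact set
$\Theta\subset\R^d$, let $f_\theta$ and $M_\theta$ be real measurable functions on $\R^\N$. We work
with the following affine causal models, which cover the AR($\infty$), ARCH($\infty$) and ARMA-GARCH
processes.

\medskip
\noindent\textbf{Class} $\mathcal{AC}(M_\theta,f_\theta)$: the processes $(X_t)_{t\in\Z}$ that solve
\begin{equation}\label{model}
X_t=f_\theta(X_{t-1},X_{t-2},\ldots)+M_\theta(X_{t-1},X_{t-2},\ldots)\,\xi_t,\qquad t\in\Z .
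\end{equation}

We observe $X_1,\ldots,X_n$, generated with an unknown parameter $\theta^*$. A model is a set
$m\subset\{1,\ldots,d\}$, of cardinality $|m|$, whose parameter space
$\Theta(m)=\{\theta\in\Theta:\theta_i=0\text{ for }i\notin m\}$ is nonempty. The family $\mathcal M$
of candidates contains the true model $m^*$. This is the smallest candidate containing $\theta^*$:
for $m\in\mathcal M$, we have $\theta^*\in\Theta(m)$ if and only if $m\supseteq m^*$.

\medskip
Penalties of order $\log\log n$ go back to Hannan and Quinn \cite{HQ}; see Nishii \cite{Nishii} and Sin
and White \cite{SW} for general likelihoods. For the class (\ref{model}), the quasi maximum likelihood
estimator (QMLE) was analysed by Bardet and Wintenberger \cite{BW}. Weakly consistent selection is due
to Bardet {\it et al.} \cite{BKK}, and strongly consistent selection to Kengne
\cite[Theorem 3.1]{K20}. Kengne's proof expands the likelihood equations of each overfitted model and
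applies the law of the iterated logarithm (LIL) to the score. It takes four substantial facts from
elsewhere:
\begin{itemize}
\item[(a)] the strong consistency of the QMLE \cite{BW};
\item[(b)] the limit of the maximized contrast in each misspecified model \cite{BKK};
\item[(c)] the convergence of the Hessian at random points to an invertible matrix \cite{BKW,BW};
\item[(d)] a bound, uniform on $\Theta$, for the effect of the unobserved past on the gradient
(Lemma 5.1 of \cite{K20}, for whose proof the reader is referred to the method of \cite{BKK}).
\end{itemize}
Behind (a)--(c) stand uniform laws of large numbers for the contrast and for its Hessian, each with
its own treatment of the unobserved past. The later proofs that we know of, in \cite{DK} and
\cite{K22}, use the same ingredients in wider settings.

\medskip
We prove the theorem more directly.
\begin{itemize}
\item[(i)] One lemma replaces (a), (b), (c) and both uniform laws. Subtract from the contrast its
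tangent at $\theta^*$ and divide by $\|\theta-\theta^*\|^2$. In polar coordinates, this quotient is
continuous on a compact set and has positive mean everywhere. Its time averages therefore stay above a
positive constant.
\item[(ii)] The bound (d) is then needed only at the point $\theta^*$, where it follows from two
algebraic identities.
\end{itemize}
The only limit theorems used are Birkhoff's ergodic theorem and the martingale LIL.

The devices combined here are classical. The covering argument is Wald's \cite{Wald}; it is normally
applied to the contrast itself to prove consistency, as in \cite{FZ} for GARCH models. Taking an
infimum over all long truncations of the past is the idea behind the ergodic theorems of Maker
\cite{Maker} and Breiman \cite{Breiman}. Polar coordinates around the truth appear in the locally
conic models of \cite{DG}. Setting a quadratic drift against a fluctuation of LIL size is familiar in
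order estimation for iid data \cite{GvH,NH}. Our contribution is to apply Wald's argument to the
normalized remainder, so that the global behaviour, the local behaviour and the truncation of the
remainder are settled in one step.

\medskip
Section 2 recalls the setting and Section 3 states the results. Section 4 comments on the
assumptions, and Section 5 contains the proofs.

\section{Assumptions and the model selection criterion}

\subsection{Assumptions on the class $\mathcal{AC}(M_\theta,f_\theta)$}

Put $H_\theta=M_\theta^2$. The functions $f_\theta(x)$ and $M_\theta(x)$ are of class $C^2$ in
$\theta$, and $\partial^i$ denotes the derivative of order $i$ in $\theta$. We write $\|\cdot\|$ for
the Euclidean norm, $\|\cdot\|_\Theta$ for its supremum over $\Theta$, and $\|\cdot\|_r$ for the norm
of $L^r$. The assumptions are those of \cite{K20}, with the various Lipschitz coefficients of that
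paper added up into one sequence $\alpha_j\ge0$.

\medskip
\noindent\textbf{Assumption A}$(\Theta)$: $\sum_{j\ge1}\alpha_j<\infty$ and, for $\Psi\in\{f,M\}$,
$i=0,1,2$ and $x,y\in\R^\N$,
\[
\|\partial^i\Psi_\theta(0)\|_\Theta<\infty,\qquad
\|\partial^i\Psi_\theta(x)-\partial^i\Psi_\theta(y)\|_\Theta\le\sum_{j\ge1}\alpha_j|x_j-y_j| .
\]
The conditions on $M$ may be replaced by the same conditions on $H$, with $|x_j^2-y_j^2|$ in place of
$|x_j-y_j|$. We call this the ARCH case.

\medskip
\noindent\textbf{Assumption K}$_2(\Theta)$: the tails $a_k=\sum_{j\ge k}\alpha_j$ satisfy
$\sum_{k\ge3}a_k/\sqrt{k\log\log k}<\infty$.

\medskip
\noindent\textbf{Assumption D}$(\Theta)$: $H_\theta(x)\ge\underline h>0$ for all $\theta\in\Theta$ and
$x\in\R^\N$.

\medskip
Suppose $\|\xi_0\|_r<\infty$. Let $\Theta(r)$ be the set of parameters $\theta$ at which the Lipschitz
coefficients of order $i=0$, taken for that single $\theta$, satisfy
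\[
\sum_j\alpha_j(f_\theta)+\|\xi_0\|_r\sum_j\alpha_j(M_\theta)<1,
\qquad\text{or}\qquad f_\theta=0\ \text{ and }\ \|\xi_0\|_r^2\sum_j\alpha_j(H_\theta)<1 .
\]
For $\theta^*\in\Theta(r)$, equation (\ref{model}) has a unique causal, stationary and ergodic solution
with $\E|X_0|^r<\infty$ \cite[Proposition 1 and Corollary 1]{BW}. As in \cite{K20}, this solution is
the observed process. By causality, $\xi_t$ is independent of $\F_{t-1}=\sigma(X_s,\,s<t)$. We write
$f^t_\theta$, $M^t_\theta$, $H^t_\theta$ for the values at $(X_{t-1},X_{t-2},\ldots)$.

\medskip
\noindent\textbf{Assumption Id}$(\Theta)$: if $\theta\in\Theta$ satisfies $f^0_\theta=f^0_{\theta^*}$
and $H^0_\theta=H^0_{\theta^*}$ a.s., then $\theta=\theta^*$.\footnote{This is the wording of
\cite{BW,DK,K22}. In \cite{K20} it is written with $M$ instead of $H$, which is the same under the usual
convention $M_\theta>0$. Some such convention is implicit there, since the contrast ignores the sign of
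$M_\theta$. For instance, with $f_\theta=0$, $M_\theta=\theta-1$ and
$\Theta=[-\frac14,\frac14]\cup[\frac74,\frac94]$, it cannot distinguish $\theta^*=2$ from $0$.}

\medskip
\noindent\textbf{Assumption Var}$(\Theta)$: the $d$ coordinates of $\partial f^0_{\theta^*}$, or those
of $\partial H^0_{\theta^*}$, are linearly independent as random variables defined up to a.s. equality.

\subsection{The model selection criterion}

Let $\wh f^t_\theta$ and $\wh H^t_\theta$ be the values of $f_\theta$ and $H_\theta$ at the observed
past $(X_{t-1},\ldots,X_1,0,0,\ldots)$. Up to an additive constant, minus twice the Gaussian quasi
log-likelihood is
\[
\wh Q_n(\theta)=\sum_{t=1}^n\Big(\frac{(X_t-\wh f^t_\theta)^2}{\wh H^t_\theta}+\log\wh H^t_\theta\Big).
\]
The QMLE $\wh\theta(m)$ is any minimizer of $\wh Q_n$ on $\Theta(m)$. The selected model $\wh m$ is any
minimizer on $\mathcal M$ of
\[
\wh C(m)=\wh Q_n\big(\wh\theta(m)\big)+|m|\,\kappa_n .
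\]
The sequence $(\kappa_n)$ may be random, in which case the conditions on it are meant almost surely.

\section{Asymptotic results}

Everything follows from the next inequality, which involves no model and no estimator.

\begin{Prop}\label{prop}
Let $\theta^*$ be an interior point of $\Theta$ that belongs to $\Theta(r)$ for some $r\ge4$, and let
A$(\Theta)$, K$_2(\Theta)$, D$(\Theta)$, Id$(\Theta)$ and Var$(\Theta)$ hold. There are nonrandom
constants $b,c>0$ such that, almost surely, for all large $n$,
\begin{equation}\label{main}
\wh Q_n(\theta)-\wh Q_n(\theta^*)\ \ge\ c\,n\,\|\theta-\theta^*\|^2-b\log\log n
\qquad\text{for every }\theta\in\Theta .
\end{equation}
\end{Prop}

\begin{Theo}\label{theo}
Under the assumptions of Proposition \ref{prop}, suppose that $\kappa_n/n\to0$ and
$\kappa_n/\log\log n\to\infty$. Then, almost surely, $\wh m=m^*$ for all large $n$. The second condition
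can be relaxed to $\liminf_n\kappa_n/\log\log n>b$.
\end{Theo}

\begin{rem}
This contains Theorem 3.1 of \cite{K20}, which is stated for $r>4$, and the refinement in Remark 3.1(2)
of that paper. A version with $r=4$ is stated in \cite{K22}.
\end{rem}

\noindent The other two results of \cite{K20}, its Proposition 3.1 and Corollary 3.1, follow as well.

\begin{cor}\label{coro}
Under the assumptions of Proposition \ref{prop}, almost surely, for all large $n$,
\[
\|\wh\theta(m^*)-\theta^*\|^2\le\frac bc\,\frac{\log\log n}{n}.
\]
Under those of Theorem \ref{theo}, the same bound holds for $\wh\theta(\wh m)$.
\end{cor}

\section{Concluding remarks}

The proof never uses the likelihood equations. The point $\theta^*$ is assumed interior only so that
the segments joining it to nearby points of $\Theta$ lie in $\Theta$. Hence, if $\Theta$ is convex and
$f_\theta$, $M_\theta$ are $C^2$ in a neighbourhood of it, the results and their proofs hold unchanged
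for $\theta^*$ on the boundary. That situation arises in an overfitted ARCH model, whose extra
coefficients vanish and are constrained to be nonnegative.

The constant $c$ comes from a compactness argument. As in \cite{K20}, we do not identify the smallest
multiple of $\log\log n$ that is an admissible penalty.

\section{Proofs of the main results}

The assumptions of Proposition \ref{prop} are in force. The letter $C$ denotes nonrandom constants that
do not depend on $t$, $k$ or $\theta$.

\paragraph{Notation and elementary bounds}
For $1\le k\le\infty$, let $x^{t,k}$ be the sequence whose $j$th entry is $X_{t-j}$ if $j<k$ and $0$
otherwise. Define the following functions of $\theta$:
\[
H_{t,k}=H_\theta(x^{t,k}),\qquad Y_{t,k}=\big(X_t-f_\theta(x^{t,k})\big)^2,\qquad
q_{t,k}=\frac{Y_{t,k}}{H_{t,k}}+\log H_{t,k}.
\]
Then $\wh Q_n=\sum_{t=1}^nq_{t,t}$. Drop the indices, set $z=Y/H$, and let primes denote derivatives in
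the direction of a unit vector $u\in\R^d$. We have
\begin{equation}\label{deriv}
q'=\frac{Y'+(1-z)H'}{H},\qquad
q''=\frac{Y''+(1-z)H''}{H}-\frac{2Y'H'}{H^2}+(2z-1)\frac{(H')^2}{H^2}.
\end{equation}
At $\theta=\theta^*$ and $k=\infty$ the residual $X_t-f$ equals $M\xi_t$, so that there
\begin{equation}\label{truth}
z=\xi_t^2,\qquad \E[z\mid\F_{t-1}]=1,\qquad \E[Y'\mid\F_{t-1}]=0,\qquad \E[Y''\mid\F_{t-1}]=2(f')^2 .
\end{equation}

All our bounds are expressed through
\[
\eta_t=1+\xi_t^2,\qquad W_t=1+\sum_{j\ge1}\alpha_jX_{t-j}^2,\qquad
\Delta_{t,k}=\sum_{j\ge k}\alpha_j\big(W_t+X_{t-j}^2\big).
\]
Since $r\ge4$, these variables are in $L^2$. Moreover $\|\Delta_{t,k}\|_2\le Ca_k$, and
$\Delta_{t,k}\to0$ a.s. as $k\to\infty$. Also $\eta_t$ is independent of $(W_t,\Delta_{t,k})$. For
$i=0,1,2$ and all $k$,
\begin{equation}\label{bounds}
\begin{aligned}
\|\partial^iH_{t,k}\|_\Theta&\le CW_t, &\qquad
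\|\partial^iH_{t,k}-\partial^iH_{t,\infty}\|_\Theta&\le C\Delta_{t,k},\\
\|\partial^iY_{t,k}\|_\Theta&\le C\eta_tW_t, &
\|\partial^iY_{t,k}-\partial^iY_{t,\infty}\|_\Theta&\le C\eta_t\Delta_{t,k}.
\end{aligned}
\end{equation}
Indeed, in the ARCH case the first line is immediate from A$(\Theta)$. Otherwise, A$(\Theta)$ and the
Cauchy--Schwarz inequality bound $\partial^iM_\theta(x^{t,k})$ by $C\sqrt{W_t}$. Its distance to
$\partial^iM^t_\theta$ is at most $\sum_{j\ge k}\alpha_j|X_{t-j}|\le\Delta_{t,k}/\sqrt{W_t}$. Leibniz's
rule for $M^2$ then gives the first line. The second line is obtained in the same way from
$X_t-f_\theta$, because (\ref{model}) gives $|X_t|\le C\sqrt{\eta_tW_t}$.

\medskip
We split $\wh Q_n$ into its tangent at $\theta^*$ and a remainder, and give one lemma for each.

\begin{lem}\label{score}
There is a nonrandom $B>0$ such that, almost surely,
$\|\partial\wh Q_n(\theta^*)\|^2\le Bn\log\log n$ for all large $n$.
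\end{lem}

\noindent\textbf{Proof.}
Let $u$ be a coordinate vector, and evaluate everything at $\theta^*$. By
(\ref{deriv})--(\ref{bounds}) and D$(\Theta)$, the variables $D_t=q'_{t,\infty}$ satisfy
$|D_t|\le C\eta_tW_t\in L^2$ and $\E[D_t\mid\F_{t-1}]=0$. They therefore form a stationary, ergodic,
square integrable martingale difference sequence. For every such sequence, the LIL of Stout
\cite{Stout} states that
\begin{equation}\label{lil}
\limsup_{n\to\infty}\frac{|D_1+\cdots+D_n|}{\sqrt{2n\log\log n}}=\|D_0\|_2\qquad\text{a.s.}
\end{equation}
It remains to pass from $k=\infty$ (plain letters) to $k=t$ (hats). The definition of $z$ and
(\ref{deriv}) give
\begin{align*}
\wh H\,(\wh z-z)&=(\wh Y-Y)-z\,(\wh H-H),\\
\wh H\,(\wh q\,'-q')&=(\wh Y'-Y')+(1-z)(\wh H'-H')-(\wh z-z)\,\wh H'-q'\,(\wh H-H).
\end{align*}
Here $z\le\eta_t$ and $\wh H\ge\underline h$. By (\ref{bounds}), the first identity yields
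$|\wh z-z|\le C\eta_t\Delta_{t,t}$, and the second then yields
$|\wh q\,'-q'|\le C\eta_tW_t\Delta_{t,t}$. By independence and the Cauchy--Schwarz inequality,
$\E|q'_{t,t}-D_t|\le Ca_t$. Hence K$_2(\Theta)$ implies that
$\sum_{t\ge3}|q'_{t,t}-D_t|/\sqrt{t\log\log t}<\infty$ a.s. By Kronecker's lemma,
$\sum_{t=1}^n|q'_{t,t}-D_t|=o(\sqrt{n\log\log n})$ a.s. Together with (\ref{lil}), this bounds each
coordinate of $\partial\wh Q_n(\theta^*)$ as required. \eop

\begin{lem}\label{remainder}
There is a nonrandom $c>0$ such that, almost surely, for all large $n$,
\[
\wh Q_n(\theta)-\wh Q_n(\theta^*)-\big\langle\partial\wh Q_n(\theta^*),\theta-\theta^*\big\rangle
\ \ge\ 2c\,n\,\|\theta-\theta^*\|^2\qquad\text{for every }\theta\in\Theta .
\]
\end{lem}

\noindent\textbf{Proof.}
On the compact set $P=\{(s,u): s\ge0,\ \|u\|=1,\ \theta^*+su\in\Theta\}$, define
\[
R_{t,k}(s,u)=\frac{q_{t,k}(\theta^*+su)-q_{t,k}(\theta^*)-s\,q'_{t,k}(\theta^*)}{s^2}\quad(s>0),
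\qquad R_{t,k}(0,u)=\tfrac12\,q''_{t,k}(\theta^*).
\]
We must show that $\inf_P\sum_{t=1}^nR_{t,t}\ge2cn$ for all large $n$. Choose $\delta>0$ such that
$\Theta$ contains the closed ball of radius $\delta$ around $\theta^*$. By Taylor's formula,
\begin{equation}\label{taylor}
R_{t,k}(s,u)=\int_0^1(1-v)\,q''_{t,k}(\theta^*+vsu)\,dv\qquad\text{for }s\le\delta .
\end{equation}

\noindent 1. {\it Almost surely, each $R_{t,k}$ is continuous on $P$, and $R_{t,k}\to R_{t,\infty}$
uniformly as $k\to\infty$.}
By (\ref{bounds}) and D$(\Theta)$, the $C^2$ functions $q_{t,k}$ converge to $q_{t,\infty}$ uniformly on
$\Theta$, together with their first two derivatives. Use (\ref{taylor}) for $s\le\delta$ and the
definition for $s\ge\delta$.

\medskip
\noindent 2. {\it For all $k$, $R_{t,k}\ge-C\eta_tW_t^2$ on $P$, and this bound is integrable.}
By (\ref{bounds}) and D$(\Theta)$, we have $0\le z\le C\eta_tW_t$ on $\Theta$. So $|q|$ and $|q'|$ are
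at most $C\eta_tW_t^2$, which settles the case $s\ge\delta$. The terms of $q''$ in (\ref{deriv}) obey the
same bound, except possibly $2z(H')^2/H^2$, which is nonnegative. By (\ref{taylor}), this settles the
case $s\le\delta$. Finally, $\E[\eta_tW_t^2]=2\,\E W_t^2<\infty$.

\medskip
\noindent 3. {\it At every point of $P$, $0<\E R_{t,\infty}<\infty$.}
The mean is finite by the bounds of step 2, since $z\le\eta_t$ at $\theta^*$. For $s>0$ and
$\theta=\theta^*+su$, the linear term has mean zero. Conditioning on $\F_{t-1}$ gives
\[
s^2\,\E R_{t,\infty}(s,u)=\E\Big[\frac{(f^t_\theta-f^t_{\theta^*})^2}{H^t_\theta}
+\frac{H^t_{\theta^*}}{H^t_\theta}-1-\log\frac{H^t_{\theta^*}}{H^t_\theta}\Big].
\]
This is positive by Id$(\Theta)$, because $x-1-\log x>0$ for $x\ne1$. For $s=0$, (\ref{deriv}) and
(\ref{truth}) give $2\,\E R_{t,\infty}(0,u)=\E[2(f')^2/H+(H')^2/H^2]$, evaluated at $\theta^*$. This is
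positive by Var$(\Theta)$.

\medskip
\noindent 4. {\it Covering.} For $p\in P$ and $j\ge1$, let $U(p,j)$ be the open ball in $P$ with centre
$p$ and radius $1/j$, and set
\[
Z_t(p,j)=\inf_{k\ge j}\ \inf_{U(p,j)}R_{t,k}.
\]
By continuity, this infimum can be taken over a countable set. It is thus a fixed measurable function
of $(X_t,X_{t-1},\ldots)$, so it is stationary and ergodic in $t$. By steps 1 and 2, it is at least
$-C\eta_tW_t^2$ and increases to $R_{t,\infty}(p)$ as $j\to\infty$. By monotone convergence and step 3,
there is a $j_p$ with $\E Z_0(p,j_p)>0$.

Cover $P$ by finitely many of the balls $U(p,j_p)$, and let $3c$ be the least of the corresponding
means. For each of these balls and $n\ge j_p$,
\[
\inf_{U(p,j_p)}\ \sum_{t=1}^nR_{t,t}\ \ge\ -C\sum_{t=1}^{j_p-1}\eta_tW_t^2+\sum_{t=j_p}^nZ_t(p,j_p).
\]
The first sum on the right does not depend on $n$. By the ergodic theorem, the right side therefore
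exceeds $2cn$ for all large $n$, almost surely. \eop

\paragraph{Proof of Proposition \ref{prop}}
Write $s=\|\theta-\theta^*\|$. By the two lemmas, almost surely, for all large $n$ and every
$\theta\in\Theta$,
\[
\wh Q_n(\theta)-\wh Q_n(\theta^*)\ \ge\ 2cns^2-s\sqrt{Bn\log\log n}\ \ge\ cns^2-\frac{B}{4c}\log\log n .
\]
Take $b=B/(4c)$. \eop

\paragraph{Proof of Theorem \ref{theo}}
Since $\theta^*\in\Theta(m^*)$, we have $\wh Q_n(\wh\theta(m^*))\le\wh Q_n(\theta^*)$. Apply
(\ref{main}) at $\theta=\wh\theta(m)$. Almost surely, for all large $n$ and every $m\in\mathcal M$,
\[
\wh C(m)-\wh C(m^*)\ \ge\ c\,n\,\operatorname{dist}\big(\theta^*,\Theta(m)\big)^2-b\log\log n
+\big(|m|-|m^*|\big)\kappa_n .
\]
If $m\supsetneq m^*$, the right side is eventually at least $\kappa_n-b\log\log n>0$. If
$m\not\supseteq m^*$, the compact set $\Theta(m)$ does not contain $\theta^*$. The first term is then a
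positive multiple of $n$, while the other two are $o(n)$. As $\mathcal M$ is finite, $m^*$ is eventually
the only minimizer of $\wh C$. \eop

\paragraph{Proof of Corollary \ref{coro}}
The left side of (\ref{main}) is nonpositive at $\theta=\wh\theta(m^*)$, which gives the first claim.
The second follows because $\wh m=m^*$ for all large $n$. \eop

\begin{rem}\normalfont
We used only that the upper limit in (\ref{lil}) is bounded by a constant. This can also be checked
directly, by the method of mixtures \cite{Robbins} with a supermartingale of the kind used in
\cite{Delyon}. Put $S_n=\sum_{t=1}^nD_t$ and $V_n=\sum_{t=1}^n(D_t^2+\E[D_t^2\mid\F_{t-1}])$. Since
$e^{x-x^2/2}\le1+x+x^2/2$ on $\R$, the process $\exp(\lambda S_n-\lambda^2V_n/2)$ is a supermartingale
for each $\lambda$. With $\lambda_j=(e^{-j}\log j)^{1/2}$, the positive supermartingale
$\sum_{j\ge2}j^{-2}\exp(\lambda_jS_n-\lambda_j^2V_n/2)$ has an a.s. finite supremum $N$. Thus
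$S_n\le\lambda_jV_n/2+\lambda_j^{-1}\log(j^2N)$ for all $n$ and all $j\ge2$. Take
$j=\lceil\log n\rceil$. As $V_n/n\to2\,\E D_0^2$ by the ergodic theorem, we get
$\limsup_nS_n/\sqrt{n\log\log n}\le\E D_0^2+2\sqrt e$ a.s. The same bound holds for $-S_n$.
\end{rem}

\end{document}
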